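# Asymptotic Optimality of the DCT for Nearly Gaussian AR(1) Processes and Fields: The Critical Order 2 + 4/d

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pad and Unser proved that wavelets outperform the discrete cosine transform (DCT) on AR(1) processes with non-Gaussian stable innovations. We ask whether every non-Gaussian innovation makes the DCT suboptimal. We consider separable AR(1) fields in dimension $d$, with correlation $0<\rho<1$ and iid innovations of finite variance. We compare the DCT with all orthogonal transforms as the block size grows, in terms of both mutual information and coefficient-wise denoising error. A nonzero cumulant of order $3\le m<2+4/d$ always makes the DCT suboptimal. If these cumulants vanish, the DCT is asymptotically optimal under two provisos: the innovation has enough moments (twelve suffice), and either it has a dominant Gaussian component or, for denoising, the measurement noise is strong. In one dimension, the Gaussian is the only infinitely divisible law of finite variance for which the DCT is optimal. For images, the DCT is optimal for every symmetric innovation that meets the two provisos. Under the same provisos, we also find the order of the largest possible gain over the DCT in one dimension.

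## I. Introduction

The usual argument for the DCT rests on the Gaussian AR(1) model. The DCT is asymptotically equivalent to the Karhunen-Loève transform (KLT) of that model [2], [3], and uncorrelated Gaussian coefficients are independent. For other sources, decorrelation need not be the right goal. Effros, Feng, and Zeger constructed sources for which every KLT is suboptimal [4]. Pad and Unser [1] showed that operator-like wavelets beat the DCT on all non-Gaussian symmetric stable AR(1) processes; see [5] for self-similar processes. They start from the premise that the KLT is suboptimal for non-Gaussian processes, and they propose the study of other white noises.

The positive results that we know of require special structure. The KLT is optimal at high rate when its coefficients are independent [4] or when the source is a Gaussian vector-scale mixture [6]. In general, the best high-rate transform minimizes the mutual information between coefficients [7], but that characterization leaves the minimizer to be found.

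In this paper, we ask which non-Gaussian innovations, if any, leave the DCT optimal. Near the Gaussian law, in the sense of condition (3) below, we give a complete answer.

| Dimension | The DCT is asymptotically optimal if and only if |
|---|---|
| $d=1$ | the cumulants of orders 3, 4, and 5 vanish |
| $d=2,3$ | the cumulant of order 3 vanishes |
| $d\ge4$ | (no condition) |

Optimal means that the gain per sample of the best orthogonal transform tends to zero for a fixed non-Gaussian law.

The threshold has a simple origin. A smooth basis vector of width $T$ loses about $T^{-4}$ by failing to decorrelate. It gains about $\kappa_m^2T^{-d(m-2)}$ by retaining part of the $m$th cumulant $\kappa_m$, which the DCT averages away. The gain wins for large $T$ when $m<2+4/d$. The main task is to show that, otherwise, no basis of any shape can win.

The splitting of mutual information into correlation and non-Gaussianity is described by Cardoso [8]. The same critical dimension governs the existence of localized modes in nonlinear lattices [9]. Our localization bound uses the Stein-Tomas method [10]. Our bound on Fisher information is related to the results of [11]–[13] on normalized sums, Gaussian smoothing, and matching moments; we prove the version that we need.

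Section II recalls the two criteria and Section III the model. Section IV reduces the search for the best transform to estimates on single vectors. Section V states the theorems, and Section VI concludes. The proofs are in the appendices.

## II. Performance Measures

For a random variable $U$ with variance $V$, density $f$, and differential entropy $\mathbb H(U)$, let

$$
D(U)=\tfrac12\log(2\pi \mathrm eV)-\mathbb H(U),\qquad J(U)=\int\frac{(f')^2}{f},\qquad I(U)=VJ(U)-1 .
$$

Both $D$ and $I$ are nonnegative and scale invariant. Throughout, $Z$ denotes a standard Gaussian variable independent of everything else, and $\gamma$ is its density.

Let $\mathbf s\in\mathbb R^n$ be the signal, $\mathbf H$ an orthogonal matrix, and $\mathbf y=\mathbf{Hs}$. We use the two criteria of [1].

*1) Compression:* The redundancy of coding the coefficients separately is

$$
\mathrm R(\mathbf H)=\frac1n\Big(\sum_i\mathbb H(y_i)-\mathbb H(\mathbf y)\Big). \tag{1}
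$$

*2) Denoising:* In white Gaussian noise of variance $\sigma^2>0$, the error of the best coefficient-wise estimator is

$$
\mathrm{MSE}(\mathbf H)=\sigma^2-\frac{\sigma^4}{n}\sum_iJ(y_i+\sigma Z). \tag{2}
$$

We write $\mathrm F$ for either criterion and set

$$
\sigma=0,\quad \nu=\mu=1\quad\text{for R};\qquad\quad \nu=1+\sigma^2,\quad \mu=\sigma^4/\nu^3\quad\text{for MSE}.
$$

**Property 1** (classical; see [14], [15] for (a)–(c)). Let $U$ have mean 0 and variance 1.

(a) $2D(U)\le I(U)$.

(b) If the $U_k$ are iid copies of $U$ and $\sum a_k^2=1$, then $I(\sum a_kU_k)\le I(U)$.

(c) $D(U)=\int_0^\infty I(U+\sqrt uZ)\,\frac{\mathrm du}{2(1+u)}$.

(d) If $U$ has density $f$, then $\frac12\|f-\gamma\|_1^2\le D(U)$ and $\|\sqrt f-\sqrt\gamma\|_2^2\le D(U)$.

## III. Modeling of Finite-Variance AR(1) Processes and Fields

### A. The Separable Model

Fix $0<\rho<1$ and $d\ge1$. Let $\mathbf L_1$ be the $N\times N$ matrix with 1 on the diagonal and $-\rho$ just below it. On the grid $\{1,\dots,N\}^d$, which has $n=N^d$ points, define

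$$
\mathbf s=\mathbf L^{-1}\mathbf w,\qquad \mathbf L=\mathbf L_1^{\otimes d}.
$$

The entries of $\mathbf w$ are iid copies of an innovation $w$ with mean 0, variance 1, and cumulants $\kappa_m$. When the criterion is R, we assume that $D(w)<\infty$.

For $d=1$, this is the model of [1] with a different innovation. For $d=2$, it is the usual separable image model. Sampling the continuous-domain model driven by a Lévy white noise gives an infinitely divisible $w$.

The covariance $\boldsymbol\Sigma=\mathbf L^{-1}\mathbf L^{-\top}$ has determinant 1. Its spectrum lies in $[v_-,v_+]$, where $v_\pm=(1\mp\rho)^{-2d}$.

By DCT we mean the $d$-fold tensor power of the orthonormal DCT-II of size $N$. The largest gain over it is

$$
\Delta_N=\mathrm F(\mathrm{DCT})-\inf_{\mathbf H}\mathrm F(\mathbf H)\ge0,
$$

where the infimum is over all $n\times n$ orthogonal matrices, separable or not. The DCT is *asymptotically optimal* if $\Delta_N\to0$.

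### B. The Nearly Gaussian Regime

Let $p=\lceil2+4/d\rceil$. Thus $p=6$ for $d=1$, $p=4$ for $d=2,3$, and $p=3$ for $d\ge4$. Our optimality results assume that

$$
w\overset d=\sqrt{1-t}\,Z+\sqrt t\,X,\qquad \mathbb E|X|^{2p}\le M,\qquad 0<t\le\min(1,\varepsilon_0\nu), \tag{3}
$$

where $X$ has mean 0 and variance 1, and $\varepsilon_0=\varepsilon_0(\rho,d,M)>0$ is sufficiently small. The law of $X$ is otherwise arbitrary and may be discrete.

If $t\le\varepsilon_0$, then (3) holds for R and for MSE at every noise level. If $\sigma^2\ge1/\varepsilon_0$, it holds for MSE with $t=1$, so that $w$ needs no Gaussian component.

The effective cumulants are

$$
k_m=\nu^{1-m/2}\kappa_m .
$$

The positive constants $c,C$ may change from line to line. They depend only on $\rho$, $d$, and, where (3) is assumed, $M$.

## IV. Search for the Optimal Transformation

To a unit vector $\mathbf h$ we attach

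$$
v=\mathbf h^\top\boldsymbol\Sigma\mathbf h,\qquad \delta=\|(\boldsymbol\Sigma-v)\mathbf h\|_2=\min_{\lambda}\|(\boldsymbol\Sigma-\lambda)\mathbf h\|_2,\qquad \mathbf a=\mathbf L^{-\top}\mathbf h/\sqrt v .
$$

Then $\|\mathbf a\|_2=1$, and the observed coefficient is $U=\sqrt v\langle\mathbf a,\mathbf w\rangle+\sigma Z$. Define

$$
\begin{aligned}
\text{for R:}\quad&\varphi(v)=\tfrac12\log v, &&\beta=D(U), &&\mathrm F_0=D(w);\\
\text{for MSE:}\quad&\varphi(v)=\frac{\sigma^2v}{v+\sigma^2}, &&\beta=\frac{\nu^3}{v+\sigma^2}I(U), &&\mathrm F_0=\tfrac1n\operatorname{tr}\varphi(\boldsymbol\Sigma).
\end{aligned}
$$

In both cases, put $\Gamma=(\varphi(v)-\mathbf h^\top\varphi(\boldsymbol\Sigma)\mathbf h)/\mu$. A subscript $i$ refers to the $i$th row of $\mathbf H$.

Substitute these definitions in (1) and (2), using $\mathbb H(\mathbf y)=n\mathbb H(w)$ and $\operatorname{tr}\log\boldsymbol\Sigma=0$. This gives

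$$
\mathrm F(\mathbf H)=\mathrm F_0+\frac\mu n\sum_i(\Gamma_i-\beta_i). \tag{4}
$$

Each row thus incurs a loss $\Gamma$ from correlation and a gain $\beta\ge0$ from non-Gaussianity.

On $[v_-,v_+]$, we have $c\le-\varphi''/\mu\le C$. Taylor's formula at $v$ and Property 1(a) therefore give

$$
c\delta^2\le\Gamma\le C\delta^2,\qquad c\nu^2D(U)\le\beta\le C\nu^2I(U). \tag{5}
$$

Also, $\sum_i\delta_i^2$ is the sum of the squared off-diagonal entries of $\mathbf H\boldsymbol\Sigma\mathbf H^\top$.

The first two lemmas evaluate the DCT and a family of competitors. They do not assume (3).

**Lemma 1.** We have $\mathrm F(\mathrm{DCT})\le\mathrm F_0+C\mu/N$. Moreover, $\mathrm F(\mathrm{DCT})-\mathrm F_0\to0$ as $N\to\infty$.

**Lemma 2.** For every integer $T\ge2$, there is a unit vector, independent of $N\ge T$, whose associated $\mathbf a$ satisfies

$$
0\le a_k\le CT^{-d/2},\qquad \sum_ka_k^m\ge T^{-d(m-2)/2}\quad(m\ge3), \tag{6}
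$$

and whose gain $\beta^{(T)}$ satisfies

$$
\liminf_{N\to\infty}\Delta_N\ge\mu T^{-d}\big(\beta^{(T)}-CT^{-4}\big). \tag{7}
$$

For $T=2$, the vector $\mathbf a$ is a unit impulse.

The next two lemmas apply to every vector. The first says that an approximate eigenvector must be spread out, wherever it lies in the spectrum. The second says that a spread-out vector gains little. Let

$$
q(\boldsymbol\omega)=\prod_{j=1}^d(1+\rho^2-2\rho\cos\omega_j),
$$

and give the torus its normalized measure.

**Lemma 3.** Let $\mathbf a\in\ell_2(\mathbb Z^d)$ be a unit vector with Fourier transform $\hat a$. Let $\lambda$ be in the range of $q$, and put $\eta=\|(q-\lambda)\hat a\|_{L_2}$. Then $\|\mathbf a\|_p^{2p}\le C\eta^2$.

**Lemma 4.** Under (3), every unit vector $\mathbf h$ satisfies

$$
\beta\le C\sum_{3\le m<p}k_m^2\|\mathbf a\|_m^{2m}+C\,\frac t\nu\,\|\mathbf a\|_p^{2p}.
$$

Lemmas 1 and 2 are proved in Appendix A, Lemma 3 in Appendix B, and Lemma 4 in Appendix C.

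## V. Results for Different Innovations

We begin with the obstructions, which do not require (3).

**Theorem 1.** Let F be R, or MSE at any fixed noise level. Then $\liminf_N\Delta_N>0$ in each of the following cases.

(a) For some integer $3\le m<2+4/d$, we have $\mathbb E|w|^m<\infty$ and $\kappa_m\ne0$.

(b) $d=1$, and $w$ is infinitely divisible and not Gaussian.

(c) F is R, and $D(w)$ exceeds a constant that depends only on $\rho$ and $d$.

Our main result is that (a) is the only obstruction in the nearly Gaussian regime.

**Theorem 2.** Under (3), the DCT is asymptotically optimal if and only if $\kappa_m=0$ for all integers $3\le m<2+4/d$. In that case, for every $N$ and every orthogonal $\mathbf H$,

$$
\mathrm F(\mathbf H)\ge\mathrm F(\mathrm{DCT})+\frac{c\mu}{n}\sum_{i\ne j}(\mathbf H\boldsymbol\Sigma\mathbf H^\top)_{ij}^2-\frac{C\mu}N . \tag{8}
$$

In one dimension, we can also say how much is gained when the condition fails.

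**Theorem 3.** Let $d=1$, assume (3), and put

$$
G=\max\big(|k_3|^{10/3},\ |k_4|^{5},\ |k_5|^{10}\big).
$$

Then

$$
c\mu G\le\liminf_{N\to\infty}\Delta_N\le\limsup_{N\to\infty}\Delta_N\le C\mu G .
$$

The theorems are proved in Appendix D. We draw three consequences.

*Signals and images behave differently.* Let $w$ be symmetric, infinitely divisible, and non-Gaussian, with eight finite moments. For $d=1$, the DCT is suboptimal for compression and for denoising at every noise level. For $d\ge2$, it is asymptotically optimal for all these tasks at once if (3) holds with $t\le\varepsilon_0$. Here $X$ can be taken to be the normalized jump part of $w$, and $t$ its share of the variance. For $d\ge2$, the DCT is also asymptotically optimal for denoising in sufficiently strong noise when $w$ has no Gaussian part. This covers Laplace innovations and symmetric compound-Poisson innovations with eight moments.

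*There are one-dimensional examples too.* Let $X$ equal $0$ with probability $2/3$ and $\pm\sqrt3$ with probability $1/6$ each. Its cumulants of orders 3, 4, and 5 vanish. For $w=X$, two thirds of the prediction errors are zero, yet the DCT is asymptotically the best denoising basis in sufficiently strong noise. For small $t$ in (3), it is also asymptotically the least dependent orthonormal basis. Its coefficients remain dependent, since $\mathrm R(\mathrm{DCT})\to D(w)>0$.

*Operator-like wavelets then lose by a fixed margin.* In a tensor-product operator-like wavelet basis, a fraction $2^{-d}$ of the rows have an impulse as their $\mathbf a$. Each such row has $\delta\ge c$, by identity (9) below. Whenever (8) holds, this basis is therefore worse than the DCT by at least $c\mu$ for large $N$.

**Note 1.** The bound on $t$ cannot be dropped for R. If $X$ takes finitely many values, then $D(w)\to\infty$ as $t\to1$, and Theorem 1(c) applies. For the three-point law above, the DCT is thus asymptotically optimal for small $t$ and suboptimal for $t<1$ close to 1, in every dimension.

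## VI. Summary and Future Studies

Non-Gaussianity alone does not make the DCT suboptimal. In the nearly Gaussian regime, the deciding quantities are the cumulants of order below $2+4/d$. In one dimension, the suboptimality found in [1] for stable noises extends to every non-Gaussian Lévy noise of finite variance. In two or more dimensions, it does not.

We have not determined the largest admissible $\varepsilon_0$ or the order of the gain for skewed innovations when $d=2,3$. Our estimates also use a bounded spectrum, so the case $\rho=1$ is not covered.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

A one-dimensional DCT vector of frequency $\omega$ has entries of size $O(N^{-1/2})$. The matrix $\mathbf L_1^\top\mathbf L_1$ acts on it as multiplication by $1+\rho^2-2\rho\cos\omega$, except in the first and last rows. Taking tensor products and using $\boldsymbol\Sigma^{-1}=\mathbf L^\top\mathbf L$, we get $\delta^2\le C/N$ for every DCT vector. Since $\beta\ge0$, the first claim follows from (4) and (5).

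For the second claim, it suffices to show that $\beta\to0$ along any sequence of DCT vectors with $N\to\infty$. We may assume that $v$ converges. The absolute row sums of $\mathbf L^{-\top}$ are bounded, so $\|\mathbf a\|_\infty\le CN^{-d/2}$. By Lindeberg's theorem, $\langle\mathbf a,\mathbf w\rangle$ converges in law to a standard Gaussian.

For fixed $\tau>0$, the quantity $J(A+\tau Z)$ is continuous under convergence in law of $A$. To see this, let $\gamma_\tau$ be the density of $\tau Z$. The functions

$$
f(x)=\mathbb E\gamma_\tau(x-A),\qquad f'(x),\qquad \tilde f(x)=\tau^{-4}\,\mathbb E\big[(x-A)^2\gamma_\tau(x-A)\big]
$$

converge pointwise. Moreover, $(f')^2/f\le\tilde f$ and $\int\tilde f=\tau^{-2}$, so the generalized dominated convergence theorem applies.

This proves that $\beta\to0$ for MSE. For R, it proves that $I(\langle\mathbf a,\mathbf w\rangle+\sqrt uZ)\to0$ for each $u>0$. By Property 1(b), this quantity is at most $I(w+\sqrt uZ)$. Since $D(w)<\infty$, Property 1(c) and dominated convergence give $\beta\to0$. ∎

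### B. Proof of Lemma 2

Let $\chi(k)=\sin^2(\pi(k-1)/T)$ for $1\le k\le T$, and let $\chi(k)=0$ otherwise. Let $\mathbf a$ be the normalization of $\chi^{\otimes d}$, and put $\mathbf h=\mathbf L^\top\mathbf a/\|\mathbf L^\top\mathbf a\|_2$. The bound $\|\chi\|_2^2\ge cT$ and Hölder's inequality give (6). For $T=2$, we have $\chi=(0,1)$.

Because $\chi(1)=0$, the vector $\mathbf h$ is supported in $\{1,\dots,T\}^d$. For the same reason, $(\mathbf L_1\mathbf L_1^\top-(1-\rho)^2)\chi$ equals $-\rho$ times the second difference of $\chi$ on the grid. Its norm is at most $CT^{-2}\|\chi\|_2$. Taking tensor products gives $\|(\mathbf{LL}^\top-1/v_+)\mathbf a\|_2\le CT^{-2}$.

For any unit vector and any scalar $\lambda$,

$$
\mathbf L(\boldsymbol\Sigma-\lambda)\mathbf h=\sqrt v\,\big(\mathbf a-\lambda\mathbf{LL}^\top\mathbf a\big). \tag{9}
$$

Taking $\lambda=v_+$ yields $\delta\le CT^{-2}$.

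The grid contains $\lfloor N/T\rfloor^d$ translates of this cube by multiples of $T$. The corresponding translates of $\mathbf h$ are orthonormal. They have the same gain $\beta^{(T)}$ and obey the same bound on $\delta$. Complete them to a basis $\mathbf H$ with eigenvectors of the compression of $\boldsymbol\Sigma$ to their orthogonal complement.

Every nonzero off-diagonal entry of $\mathbf H\boldsymbol\Sigma\mathbf H^\top$ lies in the row or the column of a translate. Hence $\sum_i\delta_i^2\le C\lfloor N/T\rfloor^dT^{-4}$. The remaining rows have $\beta_i\ge0$, so (4) and (5) give

$$
\mathrm F(\mathbf H)\le\mathrm F_0-\mu\,\frac{\lfloor N/T\rfloor^d}{N^d}\big(\beta^{(T)}-CT^{-4}\big).
$$

Lemma 1 now gives (7). ∎

## Appendix B: Proof of Lemma 3

*Step 1: Partition of the frequencies.* Let $g(\omega)=\log(1+\rho^2-2\rho\cos\omega)$. Then

$$
g'=2\rho\,\mathrm e^{-g}\sin\omega,\qquad g''=2\rho\,\mathrm e^{-2g}\big((1+\rho^2)\cos\omega-2\rho\big).
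$$

So $g'$ vanishes only at $0$ and $\pi$. The zeros of $g''$ are simple and lie at $\pm\omega_*$, where $0<\omega_*<\pi/2$.

Cut the circle at these four points. Split each of the four pieces into arcs by repeated halving toward its endpoint $\pm\omega_*$. On each resulting arc $A$, of length $r_A$, we have $|g''|\ge cr_A$. On all arcs except the four that touch $0$ or $\pi$, we also have $|g'|\ge c$.

For a product $B$ of $d$ arcs, let $\mathbf a_B$ have Fourier transform $1_B\hat a$. The Littlewood-Paley theorem on $\mathbb Z$ [16] states that $\|\mathbf a\|_p\le C\|(\sum_A|\mathbf a_A|^2)^{1/2}\|_p$ for a dyadic decomposition of the frequencies. After modulation, it applies to each of our four families of arcs. We use it in one coordinate at a time, each time followed by the triangle inequality in $\ell_{p/2}$. This gives

$$
\|\mathbf a\|_p^2\le C\sum_B\|\mathbf a_B\|_p^2 . \tag{10}
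$$

*Step 2: Kernel bounds.* Define

$$
K_A(\tau,x)=\frac1{2\pi}\int_A\mathrm e^{\mathrm i(\tau g(\omega)+x\omega)}\,\mathrm d\omega .
$$

Uniformly in $x$ and $S>0$,

$$
|K_A(\tau,x)|\le C\min\big(1,(r_A|\tau|)^{-1/2}\big),\qquad \int_{S\le|\tau|<2S}|K_A(\tau,x)|^2\,\mathrm d\tau\le Cr_A . \tag{11}
$$

The first bound is van der Corput's second-derivative estimate [10, Ch. VIII]. It implies the second for the four exceptional arcs, which have $r_A\ge c$. On any other arc, substitute $u=g(\omega)$. Plancherel's theorem then gives $\int_{\mathbb R}|K_A|^2\mathrm d\tau=\frac1{2\pi}\int_A|g'|^{-1}\mathrm d\omega\le Cr_A$.

Put $d_0=4/(p-2)$, so that $d_0\in\{1,2,4\}$ and $d_0\le d$. For $B=A_1\times\dots\times A_d$, we claim that

$$
\int_{S\le|\tau|<2S}\ \prod_{j=1}^d|K_{A_j}(\tau,x_j)|\,\mathrm d\tau\le CS^{1-d_0/2}. \tag{12}
$$

If $d_0=1$, this follows from Cauchy-Schwarz and (11). Otherwise, order the arcs so that their lengths satisfy $r_1\le\dots\le r_d$. By Cauchy-Schwarz, the product of the first two factors has integral at most $C\sqrt{r_1r_2}$. The other factors are bounded, which settles the case $d_0=2$. If $d_0=4$, the product of the third and fourth factors is at most $C/(S\sqrt{r_3r_4})$. Since $r_1r_2\le r_3r_4$, (12) follows.

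*Step 3: Interpolation.* The level sets of $q$ are null, so $\eta>0$. Let $E=\log(q/\lambda)=\sum_jg(\omega_j)-\log\lambda$. Then

$$
\frac{1_B}{E^2+\eta^2}=\frac1{2\eta}\sum_{S\in2^{\mathbb Z}}m_S,\qquad m_S=1_B\int_{S\le|\tau|<2S}\mathrm e^{-\eta|\tau|+\mathrm i\tau E}\,\mathrm d\tau .
$$

As a Fourier multiplier, $m_S$ has norm at most $2S\mathrm e^{-\eta S}$ on $\ell_2$. By (12), its norm from $\ell_1$ to $\ell_\infty$ is at most $CS^{1-d_0/2}\mathrm e^{-\eta S}$.

Let $p'$ be the exponent conjugate to $p$. Since $\frac{d_0}2(1-\frac2p)=\frac2p$, the Riesz-Thorin theorem bounds the norm from $\ell_{p'}$ to $\ell_p$ by $CS^{1-2/p}\mathrm e^{-\eta S}$. These bounds sum to at most $C\eta^{2/p-1}$.

Let $\mathcal T$ be the operator with multiplier $1_B/(E-\mathrm i\eta)$. We have shown that

$$
\|\mathcal T\|_{2\to p}^2=\|\mathcal{TT}^*\|_{p'\to p}\le C\eta^{2/p-2}.
$$

Define $\mathbf b$ by $\hat b=(E-\mathrm i\eta)\hat a$. Since $|E|\le C|q-\lambda|$, we have $\|\mathbf b\|_2^2\le C\eta^2$. Moreover, $\mathbf a_B=\mathcal T\mathbf b_B$. By (10),

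$$
\|\mathbf a\|_p^2\le C\eta^{2/p-2}\sum_B\|\mathbf b_B\|_2^2\le C\eta^{2/p}.
$$

Raising this to the power $p$ proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Let $Y=Z+\sum_kb_kX_k$, where the $X_k$ are iid copies of $X$ and $\|\mathbf b\|_2\le1$. We first prove that

$$
I(Y)^{1/2}\le C\sum_{3\le m<p}|\kappa_m(X)|\,\|\mathbf b\|_m^m+C\|\mathbf b\|_p^p . \tag{13}
$$

*Step 1: Duality.* Let $f$ be the density of $Y$, and let $V\ge1$ be its variance. Then $I(Y)=V^{-1}\mathbb E\big(Y+Vf'(Y)/f(Y)\big)^2$. By duality in $L_2(f)$, it suffices to bound $|\mathbb E[Yg(Y)-Vg'(Y)]|$ for $g\in C_c^\infty$ with $\mathbb Eg(Y)^2=1$. Since $\mathbb E[Zg(Y)]=\mathbb Eg'(Y)$,

$$
\mathbb E[Yg(Y)-Vg'(Y)]=\sum_k\mathbb E\big[b_kX_kg(Y)-b_k^2g'(Y)\big].
$$

Fix $k$, and write $b=b_k$, $\xi=bX_k$, $Y'=Y-\xi$, and $\Phi(u)=\mathbb Eg(Y'+u)$. The $k$th term equals $\mathbb E[\xi\Phi(\xi)-b^2\Phi'(\xi)]$.

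*Step 2: Derivatives of $\Phi$.* Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. Differentiating the Gaussian density gives, for every $x$,

$$
\Phi^{(j)}(u)=\mathbb E\Big[g(Y'+x)\,\mathrm{He}_j(Z+x-u)\,\frac{\gamma(Z+x-u)}{\gamma(Z)}\Big].
$$

By Cauchy-Schwarz, $|\Phi^{(j)}(u)|^2\le C\,\mathbb Eg(Y'+x)^2$ whenever $|u|,|x|\le2$ and $j\le p$. Integrate in $x$ over $[-2,2]$ against the law of $\xi$, which gives this interval probability at least $3/4$. We obtain $|\Phi^{(j)}(u)|\le C$ for $|u|\le2$.

*Step 3: Taylor expansion.* Let $P$ be the Taylor polynomial of $\Phi$ at 0 of degree $p-2$. We show that replacing $\Phi$ by $P$ changes the $k$th term by at most $C|b|^p$.

On $\{|\xi|\le2\}$, the change in the integrand is at most $C(|\xi|^p+b^2|\xi|^{p-2})$. On $\{|\xi|>2\}$, the terms involving $P$ obey the same bound. The expectation of this bound is at most $C|b|^p$. For the remaining terms, Cauchy-Schwarz gives

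$$
\begin{aligned}
\big|\mathbb E[1_{|\xi|>2}\,\xi\Phi(\xi)]\big|&=\big|\mathbb E[1_{|\xi|>2}\,\xi g(Y)]\big|\le(\mathbb E|\xi|^{2p})^{1/2}\le C|b|^p,\\
b^2\big|\mathbb E[1_{|\xi|>2}\,\Phi'(\xi)]\big|&=b^2\big|\mathbb E[1_{|\xi|>2}\,Zg(Y)]\big|\le b^2(\mathbb E|\xi|^{2p-4})^{1/2}\le C|b|^p .
\end{aligned}
$$

Because $X$ has mean 0 and variance 1, the terms of degrees 0 and 1 in $P$ contribute nothing. Thus

$$
\mathbb E[\xi P(\xi)-b^2P'(\xi)]=\sum_{j=2}^{p-2}\frac{\Phi^{(j)}(0)}{j!}\,b^{j+1}\big(\mathbb EX^{j+1}-j\,\mathbb EX^{j-1}\big).
$$

For $j=2,3,4$, the last factor equals $\kappa_3(X)$, $\kappa_4(X)$, and $\kappa_5(X)+6\kappa_3(X)$, respectively. Using $|b|\le1$ and summing over $k$ proves (13).

*Step 4: Rescaling.* Under (3), $U$ is a multiple of such a $Y$, with

$$
b_k=a_k\Big(\frac{tv}{(1-t)v+\sigma^2}\Big)^{1/2}.
$$

The denominator is at least $v_-(\nu-t)$. If $\varepsilon_0\le v_-/(2v_+)$, then $\|\mathbf b\|_2\le1$ and $|b_k|\le C(t/\nu)^{1/2}|a_k|$. Now combine (13) with (5), using

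$$
\nu^2(t/\nu)^m\kappa_m(X)^2=k_m^2,\qquad \nu^2(t/\nu)^p=t^2(t/\nu)^{p-2}\le t/\nu .
$$

This proves the lemma, with constants that do not depend on $\varepsilon_0$. ∎

## Appendix D: Proofs of the Theorems

### A. Proof of Theorem 1

By (7), it suffices to find one $T$ with $\beta^{(T)}>CT^{-4}$. For (c), take $T=2$, so that $\beta^{(2)}=D(w)$.

For (a) and (b), let $c'>0$ denote constants that may also depend on $w$ and $\sigma$. Near the origin, define $\psi(u)=\log\mathbb E\mathrm e^{\mathrm iuw}+u^2/2$. For large $T$, put $\Psi=\sum_k\psi(a_k)$, with $\mathbf a$ from Lemma 2. Compare $\mathbb E\mathrm e^{\mathrm iU/\sqrt v}$ with its value for a Gaussian of the same variance. Property 1(d) and (5) give

$$
\beta^{(T)}\ge c'\,|\mathrm e^{\Psi}-1|^2 .
$$

In case (a), take the least such $m$. Then $\psi(u)=\kappa_m(\mathrm iu)^m/m!+o(|u|^m)$. By (6), as $T\to\infty$,

$$
\Psi\to0,\qquad |\Psi|\sim\frac{|\kappa_m|}{m!}\sum_ka_k^m .
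$$

Hence $\beta^{(T)}\ge c'T^{-d(m-2)}$. Since $d(m-2)<4$, this exceeds $CT^{-4}$ for large $T$.

In case (b), let $\Pi\ne0$ be the Lévy measure of $w$. The Lévy-Khintchine formula gives

$$
\operatorname{Re}\psi(u)=\int\big(\cos ux-1+\tfrac12u^2x^2\big)\,\Pi(\mathrm dx).
$$

The integrand is nonnegative. Restricting it to a bounded set of positive measure gives $\operatorname{Re}\psi(u)\ge c'u^4$ for small $u$. By (6), $|\mathrm e^\Psi|-1\ge c'/T$. Hence $\beta^{(T)}\ge c'T^{-2}$, which again suffices. ∎

### B. Proof of Theorem 2

Necessity is Theorem 1(a). For sufficiency, take any orthogonal $\mathbf H$ and extend each $\mathbf a_i$ by zero to $\mathbb Z^d$. Let $\eta_i=\|(q-1/v_i)\hat a_i\|_{L_2}$. Note that $1/v_i$ lies in the range of $q$.

For every complex vector $\mathbf u$ on the grid, Parseval's identity gives

$$
\sum_i|\langle\mathbf a_i,\mathbf u\rangle|^2\le v_-^{-1}\|\mathbf L^{-1}\mathbf u\|_2^2\le C\|\mathbf u\|_2^2 . \tag{14}
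$$

Let $\partial$ be the set of grid points with a coordinate equal to $1$ or $N$. It has at most $2dn/N$ points. On vectors that vanish on $\partial$, the matrix $\mathbf{LL}^\top$ agrees with the convolution whose symbol is $q$. Both operators are bounded, so (9) with $\lambda=v_i$ gives

$$
\eta_i^2\le C\delta_i^2+C\|1_\partial\mathbf a_i\|_2^2 .
$$

Apply (14) to the impulses at the points of $\partial$ and sum. This yields $\sum_i\eta_i^2\le C\sum_i\delta_i^2+Cn/N$. By (5),

$$
\sum_i\Gamma_i\ge c\sum_i(\delta_i^2+\eta_i^2)-Cn/N .
$$

By Lemma 3, the last term in Lemma 4 is at most $C\varepsilon_0\eta_i^2$. Choose $\varepsilon_0$ small enough to absorb it. Then, whatever the cumulants,

$$
\sum_i(\Gamma_i-\beta_i)\ge c\sum_i(\delta_i^2+\eta_i^2)-\frac{Cn}N-C\sum_i\sum_{3\le m<p}k_m^2\|\mathbf a_i\|_m^{2m}. \tag{15}
$$

For an integer $m$, the conditions $m<p$ and $m<2+4/d$ are equivalent. Under the hypothesis on the cumulants, the last sum therefore vanishes. Now (4) and Lemma 1 give (8), and hence $\Delta_N\le C\mu/N$. ∎

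### C. Proof of Theorem 3

The case $G=0$ is Theorem 2. Otherwise, let $\ell=G^{1/5}$. Then $\ell\le C$, and $k_m^2\le\ell^{6-m}$ for $m=3,4,5$, with equality for at least one $m$.

*Lower bound.* Take an $m$ for which equality holds, and take the vector of Lemma 2. Let $\tilde U=U/\sqrt{v+\sigma^2}$, with density $f$. For $3\le m\le5$, the mean of $\mathrm{He}_m(\tilde U)$ is the $m$th cumulant of $\tilde U$. Thus

$$
\int\mathrm{He}_m\,(f-\gamma)=\kappa_m\Big(\frac v{v+\sigma^2}\Big)^{m/2}\sum_ka_k^m .
$$

Rosenthal's inequality gives $\mathbb E\tilde U^{10}\le C$. By Cauchy-Schwarz and Property 1(d), the square of the left-hand side is at most

$$
2\,\|\sqrt f-\sqrt\gamma\|_2^2\int\mathrm{He}_m^2\,(f+\gamma)\le CD(U).
$$

Hence (5) and (6) give

$$
\beta^{(T)}\ge ck_m^2T^{2-m}=c(\ell T)^{6-m}T^{-4}.
$$

Choose $T=\lceil K/\ell\rceil$, with $K$ a sufficiently large constant. Then (7) gives $\liminf_N\Delta_N\ge\mu T^{-5}\ge c\mu\ell^5$.

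*Upper bound.* We estimate the last sum in (15). Fix a row and drop the index $i$. Write $1/v=1+\rho^2-2\rho x$ with $x\in[-1,1]$, and put

$$
r=1-x^2,\qquad u=\|\mathbf a\|_\infty^2,\qquad \zeta=\frac{\eta}{2\rho}=\|(\cos\omega-x)\hat a\|_{L_2},\qquad z=x+\mathrm i\zeta .
$$

The mean of $1/(\cos\omega-z)$ over the circle has modulus $|z^2-1|^{-1/2}$. Fourier inversion and Cauchy-Schwarz therefore give

$$
u\le\frac{2\zeta^2}{2\pi}\int_{-\pi}^{\pi}\frac{\mathrm d\omega}{(\cos\omega-x)^2+\zeta^2}\le\frac{2\zeta}{|z^2-1|^{1/2}} .
$$

Since $|z^2-1|^2=r^2+\zeta^4+(4-2r)\zeta^2$, it follows that $u^2(r+\zeta)\le C\zeta^2$. In particular, $\zeta\ge cu^2$, and so

$$
u^2(r+u^2)\le C\eta^2 . \tag{16}
$$

Because $\|\mathbf a\|_m^{2m}\le u^{m-2}$, the row contributes at most $\Xi=\ell^3u+\ell^2u^2+\ell u^3$ to the last sum in (15). Define

$$
W(x)=\frac{\ell^6}{\ell^2+1-x^2}.
$$

For $0<\theta\le1/2$, Young's inequality gives

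$$
\Xi\le\theta u^4+C_\theta\ell^3u\le\theta u^4+\theta u^2(r+\ell^2)+C'_\theta W(x).
$$

Absorb the term $\theta\ell^2u^2\le\Xi/2$ and use (16). We obtain

$$
\Xi\le C\theta\eta^2+2C_\theta'W(x). \tag{17}
$$

It remains to sum $W(x_i)$ over the rows. For $x,x'\in[-1,1]$ and $K>0$,

$$
W(x)\le(1+2K)W(x')+K^{-2}(x-x')^2 .
$$

Indeed, the first term suffices if $|x-x'|\le K\ell^2$. Otherwise the second suffices, since $W\le\ell^4$.

Set $x=x_i$ and $x'=\cos\omega$, integrate against $|\hat a_i(\omega)|^2$, and sum over $i$. By (14), $\sum_i|\hat a_i(\omega)|^2\le CN$. The mean of $W(\cos\omega)$ over the circle is $\ell^5/\sqrt{1+\ell^2}$. Hence

$$
\sum_iW(x_i)\le C(1+2K)N\ell^5+CK^{-2}\sum_i\eta_i^2 . \tag{18}
$$

Insert (17) and (18) in (15). Choose $\theta$ small and then $K$ large, so that all terms in $\eta_i^2$ are absorbed. By (4), every orthogonal $\mathbf H$ satisfies

$$
\mathrm F(\mathbf H)\ge\mathrm F_0-C\mu(\ell^5+1/N).
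$$

Lemma 1 completes the proof. ∎
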